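# A sharp condition number threshold for quadratic minimization problems with orthogonality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Wu analyzed a block Lanczos method for quadratic minimization over $n\times\ell$ matrices with orthonormal columns. Their estimates involve the condition number $\varkappa_*$ of the Lagrangian Hessian at a global minimizer and a quadratic growth constant $\delta(U_*)$. We show that $\varkappa_*=3$ is a sharp threshold for this theory. Under any fixed bound $\varkappa_*\le\bar\varkappa<3$, the Hessian is positive definite, their strongest estimates apply, and the problem can be solved to any accuracy in polynomial time. Under any bound $\bar\varkappa>3$, no constant makes these estimates for the solution and the multiplier valid, even for $\ell=2$. Moreover, when $\ell$ is part of the input, it is NP-hard to come within Frobenius distance $c\sqrt\ell$ of a minimizer, where $c=c(\bar\varkappa)>0$. Under randomized reductions, this remains true when the minimizer is unique, the data have bounded spectral norm, $\delta(U_*)\ge c$, and the second Krylov subspace contains the minimizer.

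## 1. Introduction

We consider the quadratic minimization problem with orthogonality constraints (QMPO)

$$
\min_{U\in\mathbb O^{n\times\ell}}\ \big\{f(U):=\operatorname{tr}(U^THU)+2\operatorname{tr}(U^TG)\big\},\qquad n>\ell, \tag{1.1}
$$

where $H$ is symmetric and $\mathbb O^{n\times\ell}=\{U\in\mathbb R^{n\times\ell}:U^TU=I\}$. It includes the unbalanced Procrustes problem and is used in orthogonal regression and graph clustering [3].

Each global minimizer $U_*$ has a symmetric multiplier $\Lambda_*$ with $HU_*+U_*\Lambda_*=-G$. For every $U\in\mathbb O^{n\times\ell}$ one has [3, proof of Theorem 3.5]

$$
f(U)-f(U_*)=q(U-U_*),\qquad q(X):=\operatorname{tr}(X^THX)+\operatorname{tr}(X\Lambda_*X^T). \tag{1.2}
$$

The matrix of the form $q$ is $\mathcal H_*=I_\ell\otimes H+\Lambda_*\otimes I_n$. Put

$$
\varkappa_*=\|\mathcal H_*\|_2\|\mathcal H_*^{-1}\|_2,\qquad
\delta(U_*)=\inf_{U\in\mathbb O^{n\times\ell}\setminus\{U_*\}}\frac{f(U)-f(U_*)}{\|U-U_*\|_{\rm F}^2},
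$$

with $\varkappa_*=\infty$ if $\mathcal H_*$ is singular.

For $G$ of full column rank, the block Lanczos method of Feng and Wu [3] takes a minimizer $U_k$ of $f$ among the feasible matrices with columns in $\mathcal K_k=\operatorname{span}\{G,HG,\dots,H^{k-1}G\}$. Let $\Lambda_k$ be the multiplier of this reduced problem. Let $\epsilon_k$ be the Frobenius norm of the component of $U_*$ orthogonal to $\mathcal K_k$.

**Theorem 1.1** [3, Theorems 3.4, 3.7 and 3.8]. *Let $\mathcal H_*$ be nonsingular. Then $\epsilon_k$ decays geometrically, at a rate determined by the spectra of $H$ and $\Lambda_*$. If $\epsilon_k<1$ and $\delta(U_*)>0$, then*

$$
\|U_k-U_*\|_{\rm F}\le\sqrt{2\|\mathcal H_*\|_2/\delta(U_*)}\;\epsilon_k. \tag{1.3}
$$

*If $\epsilon_k<1$ and $\mathcal H_*\succ\mathbf O$, then*

$$
\|U_k-U_*\|_{\rm F}\le\sqrt{2\varkappa_*}\,\epsilon_k,\qquad
\|\Lambda_k-\Lambda_*\|_{\rm F}\le\sqrt2\,\|\mathcal H_*\|_2\,\epsilon_k. \tag{1.4}
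$$

This raises two questions. Can positive definiteness in (1.4) be replaced by a bound on $\varkappa_*$? And since the analysis presupposes a global solution of each reduced problem, do good values of $\varkappa_*$ and $\delta(U_*)$ make such a solution computable in polynomial time?

It is known that a stationary point with positive semidefinite Lagrangian Hessian is globally optimal [2, 13]. General quadratic objectives on $\mathbb O^{n\times\ell}$ are NP-hard [5]. For such objectives, Tang, Khoo, Lai and Lim [10] found tractable and hard regimes for the size of the quadratic part, separated by a factor of order $\ell^{\varepsilon}$. Their hard instances are not of the form (1.1). The closest result to ours is that of Shu [9], who recently proved that (1.1) itself is NP-hard, already for $n=\ell+1$. His reduction rests on the smallest eigenvalue of a Cauchy matrix of order $\ell$. It gives no dimension-free control of $\varkappa_*$, of $\delta(U_*)$, or of the accuracy required.

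In this paper we answer both questions for every bound $\varkappa_*\le\bar\varkappa$ with $\bar\varkappa\ne3$.

* If $\bar\varkappa<3$, then $\mathcal H_*\succ\mathbf O$, so (1.4) holds, and the problem is solvable in polynomial time (Theorem 2.1).
* If $\bar\varkappa>3$, both inequalities in (1.4) fail, whatever constants are used. They can fail for arbitrarily many consecutive steps, with $\ell=2$ and a unique minimizer (Theorem 2.2).
* If $\bar\varkappa>3$ and $\ell$ is part of the input, approximating a minimizer within $c\sqrt\ell$ is NP-hard for some $c=c(\bar\varkappa)>0$. Unless $\mathrm{NP}=\mathrm{RP}$, it remains intractable when $\|H\|_2,\|G\|_2\le2$, $\delta(U_*)\ge c$ and $\epsilon_2=0$ (Theorem 3.7).

Section 2 treats the block Lanczos method on the two sides of the threshold. Section 3 proves the complexity lower bound, and Section 4 contains concluding remarks.

We write $\mu_1\ge\dots\ge\mu_n$ for the eigenvalues of $H$ and $\gamma_1\ge\dots\ge\gamma_\ell$ for those of $\Lambda_*$, so that $\mathcal H_*$ has the eigenvalues $\mu_i+\gamma_j$. The sum of the singular values is $\|\cdot\|_{\rm tr}$. Distances are in the Frobenius norm, and $(X;Y)$ denotes vertical stacking. A *polar factor* of $B$ is a maximizer of $\langle B,U\rangle=\operatorname{tr}(B^TU)$ over matrices $U$ with orthonormal columns.

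## 2. The block Lanczos method on the two sides of the threshold

We begin with the tractable side. The iteration below is the generalized power iteration of [6], with the shift moved to the center of the spectrum. Inequalities of the type (2.1) appear in [12].

**Theorem 2.1.** *Suppose that $\varkappa_*<3$ at a global minimizer $U_*$.*

(i) *We have $\mathcal H_*\succ\mathbf O$. In particular, $U_*$ is the only global minimizer, and (1.4) holds whenever $\epsilon_k<1$.*

(ii) *Let $\tau=(\mu_1+\mu_n)/2$. For any $U\in\mathbb R^{n\times\ell}$, every polar factor $U_+$ of $(\tau I-H)U-G$ satisfies*

$$
\|U_+-U_*\|_{\rm F}\le\frac{2(\varkappa_*-1)}{\varkappa_*+1}\,\|U-U_*\|_{\rm F}.
$$

(iii) *Fix $\bar\varkappa<3$. On rational instances with $\varkappa_*\le\bar\varkappa$, one can approximate $U_*$ within $\xi$ in time polynomial in the input length and $\log(1/\xi)$.*

*Proof.* (i) We first show that

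$$
\mu_1+\gamma_\ell\ge0,\qquad \mu_n+\gamma_1\ge0. \tag{2.1}
$$

Let $z$ be a unit eigenvector for $\gamma_\ell$. Taking $U=U_*(I-2zz^T)$ in (1.2) gives $(U_*z)^TH(U_*z)+\gamma_\ell\ge0$, and hence the first inequality. Taking $U=(I-2vv^T)U_*$ gives $v^THv+\gamma_1\ge0$ for every unit vector $v$ with $U_*^Tv\neq0$. Such vectors are dense in the sphere, which gives the second.

Let $\lambda$ be the least modulus of an eigenvalue of $\mathcal H_*$. Both numbers in (2.1) are eigenvalues, so both are at least $\lambda$. If $\mu_n+\gamma_\ell<0$, then

$$
\mu_1+\gamma_1=(\mu_1+\gamma_\ell)+(\mu_n+\gamma_1)-(\mu_n+\gamma_\ell)\ge3\lambda,
$$

contrary to $\varkappa_*<3$. Uniqueness follows from (1.2).

(ii) Write $(\tau I-H)U-G=U_*(\tau I+\Lambda_*)+E$, where $E=(\tau I-H)(U-U_*)$. Put $X=U_+-U_*$. The maximality of $U_+$ yields

$$
\langle E,X\rangle\ge-\langle U_*(\tau I+\Lambda_*),X\rangle
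=\tfrac12\operatorname{tr}\big(X(\tau I+\Lambda_*)X^T\big)\ge\tfrac12(\tau+\gamma_\ell)\|X\|_{\rm F}^2 .
$$

With $\Delta=\mu_1-\mu_n$, we have $\|E\|_{\rm F}\le\frac\Delta2\|U-U_*\|_{\rm F}$ and $\tau+\gamma_\ell=\lambda+\Delta/2$. The contraction factor is thus at most $\Delta/(\lambda+\Delta/2)$. Now use $\Delta\le(\varkappa_*-1)\lambda$.

(iii) The factor in (ii) is bounded away from one, and (ii) allows rounded inputs $U$. If $U_+$ misses the maximum by at most $\lambda\xi^2$, the same inequalities add only $O(\xi)$ to the error. Thus approximate singular value decompositions suffice. The shift $\tau$ is needed only within a small fixed multiple of $\lambda$. This scale is known, because $\lambda\le\|G\|_{\rm F}/\sqrt\ell\le3\lambda$. ∎

Immediately above the threshold, the iterates can remain near the wrong point.

**Theorem 2.2.** *Let $\bar\varkappa>3$, $\xi>0$ and $k\ge2$. There is an instance with $\ell=2$, $n=2k+2$ and a unique minimizer $U_*$, such that $\varkappa_*\le\bar\varkappa$, $\|\mathcal H_*\|_2\le4$, $\delta(U_*)>0$, and*

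$$
\epsilon_j\le\xi,\qquad\|U_j-U_*\|_{\rm F}\ge1,\qquad\|\Lambda_j-\Lambda_*\|_{\rm F}\ge2\qquad(2\le j\le k).
$$

*Proof.* For small $t,\theta>0$, let $G=-[2e_1,\theta e_n]$ and

$$
H=\left[\frac12\begin{pmatrix}1&\sqrt3\\ \sqrt3&-1\end{pmatrix}\oplus I_{n-2}\right]
+t\sum_{i=2}^{n-1}(e_ie_{i+1}^T+e_{i+1}e_i^T)+t^{n-1}(e_2e_n^T+e_ne_2^T).
$$

Then $\mathcal K_j=\operatorname{span}\{e_1,\dots,e_j,e_{n-j+1},\dots,e_n\}$. We study the problems on these coordinate subspaces for $2\le j\le k+1$. The last one is the full problem.

At $t=\theta=0$, the two least eigenvalues of $H$ are $-1$ and $1$. Hence $f(U)=\operatorname{tr}(U^THU)-4U_{11}\ge-4$. Equality requires that the first column be $e_1$ and that the range contain the eigenvector for $-1$. So each problem has exactly two minimizers,

$$
U^\pm=[e_1,\pm e_2],\qquad\text{with multipliers}\qquad\Lambda^\pm=\frac12\begin{pmatrix}3&\mp\sqrt3\\ \mp\sqrt3&1\end{pmatrix}.
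$$

Both multipliers have eigenvalues $0$ and $2$, so the condition number is $3$.

A tangent vector at $U^\pm$ has the form $U^\pm\Omega+X_\perp$, where $\Omega$ is skew and $X_\perp^TU^\pm=\mathbf O$. On it,

$$
q(U^\pm\Omega+X_\perp)=\|\Omega\|_{\rm F}^2+\operatorname{tr}\big(X_\perp(I+\Lambda^\pm)X_\perp^T\big).
$$

Both minimizers are therefore nondegenerate. By the implicit function theorem they continue smoothly to nondegenerate local minimizers $U_j^\pm(t,\theta)$. By compactness, for small parameters every global minimizer is one of these two.

At $\theta=0$, the two differ only in the sign of the second column and have equal values. Let $y_j$ be the $(n,2)$ entry of $U_j^+(t,0)$. The $\theta$-derivatives of the two values at $\theta=0$ are $\mp2y_j$. Thus, for fixed $t$ and sufficiently small $\theta>0$, the unique minimizer is $U_j^+$ if $y_j>0$ and $U_j^-$ if $y_j<0$.

To find these signs, let $x=e_2^T+O(t)$ be the second row of $U_j^+(t,0)$, and let $\Lambda=\Lambda^++O(t)$ be its multiplier. The retained rows of index at least three form a matrix $Y$ with

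$$
C_jY+Y\Lambda=-b_jx .
$$

Here $C_j$ and $b_j$ are the corresponding restrictions of $H$ and $te_3+t^{n-1}e_n$. Diagonalizing $\Lambda$ shows that the last row of $Y$ is $-x\,g_j(\Lambda)$, where $g_j(\gamma)=e_n^T(C_j+\gamma I)^{-1}b_j$.

For $j\le k$, no path in the graph of $C_j$ joins $3$ to $n$. For $j=k+1$, the matrix $C_j$ is tridiagonal of order $n-2$, and the corner entry of $(C_j+\gamma I)^{-1}$ is $(-t)^{n-3}/\det(C_j+\gamma I)$. As $n$ is even, we obtain, for small $t$,

$$
\begin{aligned}
y_j&=-t^{n-1}\big(e_2^T(I+\Lambda^+)^{-1}e_2+O(t)\big)<0\qquad(2\le j\le k),\\
y_{k+1}&=t^{n-2}\big(e_2^T(I+\Lambda^+)^{2-n}e_2+O(t)\big)>0 .
\end{aligned}
$$

Choose $t$ small and then $\theta$ small. Then $(U_j,\Lambda_j)$ is arbitrarily close to $(U^-,\Lambda^-)$ for $2\le j\le k$, while $(U_*,\Lambda_*)$ is arbitrarily close to $(U^+,\Lambda^+)$. The columns of $U^+$ lie in $\mathcal K_2$, and

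$$
\|U^+-U^-\|_{\rm F}=2,\qquad\|\Lambda^+-\Lambda^-\|_{\rm F}=\sqrt6.
$$

This proves the stated inequalities. Finally, uniqueness, nondegeneracy and compactness give $\delta(U_*)>0$. ∎

**Remark 2.1.** In this example $\delta(U_*)$ is small, as (1.3) requires. One might hope that a lower bound on $\delta(U_*)$ removes every difficulty above the threshold. The next section shows that it does not.

## 3. Complexity analysis

We use three known results. The first is Paradise's theorem on stable formulas. Friggstad, Khodamoradi and Salavatipour [4] introduced such formulas to prove hardness for stable clustering instances, and we follow their strategy of preserving stability through a reduction.

**Lemma 3.1** [7]. *There are constants $\alpha>0$ and $b$, and a polynomial-time map from CNF formulas $\psi$ to 3CNF formulas $\varphi$, with the following properties. Every variable of $\varphi$ occurs in at least one and at most $b$ clauses.*

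* *If $\psi$ is unsatisfiable, every assignment violates at least an $\alpha$ fraction of the clauses of $\varphi$.*
* *If $\psi$ is satisfiable, so is $\varphi$. An assignment at Hamming distance $d$ from the satisfying assignments then violates at least $\alpha d$ clauses.*
* *If $\psi$ has exactly one satisfying assignment, so does $\varphi$.*

The second is Kazhdan's property (T) for $\mathrm{SL}_3(\mathbb Z)$.

**Lemma 3.2** [1]. *Let $\mathcal S=\{I+e_ie_j^T:i\ne j\}\subset\mathrm{SL}_3(\mathbb Z)$. There is an absolute constant $C$ such that, in every unitary representation $\varrho$ of $\mathrm{SL}_3(\mathbb Z)$, every vector $v$ is within $C\max_{A\in\mathcal S}\|\varrho(A)v-v\|$ of an invariant vector.*

The third is the Valiant–Vazirani theorem.

**Lemma 3.3** [11]. *Suppose that a randomized polynomial-time algorithm always rejects unsatisfiable CNF formulas and accepts uniquely satisfiable ones with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$.*

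From now on, $\varphi$ is a formula produced by Lemma 3.1, with $M$ clauses. The constants hidden in $\lesssim$ and $\gtrsim$ never depend on $\varphi$.

**• First, we encode $\varphi$ as a linear equation in a bounded number of orthogonal matrices.** We use property (T) to separate inequivalent representations uniformly, an idea familiar from quantum expanders; see, e.g., [8].

**Theorem 3.4.** *There is an absolute constant $r$ with the following property. From $\varphi$ one can compute in polynomial time an integer $m$ and an integer matrix $L$ with $(r+1)m$ columns and $\|L\|_2\lesssim1$. Let $\mathcal Q$ be the set of stacks $Q=(Q_0;\dots;Q_r)$ of orthogonal $m\times m$ matrices, and let $\mathcal Z=\{Q\in\mathcal Q:LQ=\mathbf O\}$.*

(i) *If $\varphi$ is unsatisfiable, then $\|LQ\|_{\rm F}^2\gtrsim m$ on $\mathcal Q$.*

(ii) *If $\varphi$ is satisfiable, then $\mathcal Z\neq\varnothing$ and $\operatorname{dist}(Q,\mathcal Z)\lesssim\|LQ\|_{\rm F}$ on $\mathcal Q$.*

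(iii) *If $\varphi$ is uniquely satisfiable, then $\mathcal Z$ is a single orbit under right multiplication by orthogonal matrices.*

*Proof. Step 1: one representation for each clause.* By Chebyshev's estimates, we can find distinct odd primes $p_1,\dots,p_M$ of size $O(M^2)$ within a factor of two of each other. Let $\chi_j$ be the Legendre symbol modulo $p_j$. Let $\mathcal F_j$ consist of the complex functions on $\mathbb F_{p_j}^3\setminus\{0\}$ with

$$
F(\lambda v)=\chi_j(\lambda)F(v)\qquad(\lambda\ne0).
$$

It has dimension $p_j^2+p_j+1$. After choosing a point on each line, the natural action $\pi$ of $\mathrm{SL}_3(\mathbb Z)$ on $\mathcal F=\bigoplus_j\mathcal F_j$ is by signed permutation matrices.

We claim that an operator commuting with $\pi$ is a scalar on each $\mathcal F_j$. Its $(j,j')$ block has a kernel $K(v,v')$ that is $\chi_j$-homogeneous in $v$, $\chi_{j'}$-homogeneous in $v'$, and invariant under the simultaneous action.

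Suppose that $j\ne j'$, or that $j=j'$ and $v,v'$ are linearly independent. Reduction of $\mathrm{SL}_3(\mathbb Z)$ modulo any integer is onto. Hence some group element maps $(v,v')$ to $(\lambda v,v')$ with $\chi_j(\lambda)=-1$, and so $K(v,v')=0$. The remaining entries are determined by $K(v,v)$, which is constant by transitivity. This proves the claim.

*Step 2: forcing signs.* Regard $\mathcal E=\mathbb C^2\otimes\mathcal F$ as a real Euclidean space of dimension $m$, and let $J$ be multiplication by $\sqrt{-1}$. The summands $\mathcal E_j=\mathbb C^2\otimes\mathcal F_j$ have real dimensions $m_j\in[m_0,4m_0]$, where $m_0=\min_jm_j$. For $\sigma\in\{\pm1\}^M$, let $J_\sigma$ equal $\sigma_jJ$ on $\mathcal E_j$.

Let $\mathcal T$ consist of the three Pauli matrices tensored with $I$, together with the six operators

$$
\begin{pmatrix}\mathbf O&\pi(A)\\ \pi(A)^T&\mathbf O\end{pmatrix},\qquad A\in\mathcal S.
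$$

As real matrices, they are symmetric and orthogonal and have integer entries. They commute with every $J_\sigma$. We show that every real orthogonal $Z$ satisfies

$$
\min_\sigma\|Z-J_\sigma\|_{\rm F}\lesssim\eta:=\|Z+Z^T\|_{\rm F}+\sum_{E\in\mathcal T}\|EZ-ZE\|_{\rm F}. \tag{3.1}
$$

The Pauli matrices generate a group of order 16 that contains $J$. Averaging $Z$ under conjugation by this group moves it by $O(\eta)$. The result is complex linear and of the form $I_2\otimes X$. The other six commutators give $\|\pi(A)X-X\pi(A)\|_{\rm F}\lesssim\eta$ for $A\in\mathcal S$.

Apply Lemma 3.2 to conjugation by $\pi$, and use Step 1. We find that $Z$ is within $O(\eta)$ of an operator that multiplies each $\mathcal E_j$ by a complex number $z_j$. Comparing column norms and symmetric parts gives

$$
\sum_jm_j\big((|z_j|-1)^2+(\operatorname{Re}z_j)^2\big)\lesssim\eta^2 .
$$

Since $\operatorname{dist}(z,\{\pm\sqrt{-1}\})\le2|\operatorname{Re}z|+\big||z|-1\big|$, this proves (3.1).

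*Step 3: the equations.* Color the variables with $g=2b+1$ colors so that distinct variables in a clause have distinct colors. A *state* is a vector $y\in\{\pm1\}^g$. An assignment induces a state at each clause: put the values of the clause's variables at their colors, and $+1$ elsewhere. A state is *admissible* at a clause if it is induced by an assignment satisfying that clause. Let $\Pi_y$ project onto the sum of those $\mathcal E_j$ at which $y$ is not admissible.

The main unknowns are $Q_0$, a matrix $Z_i$ for each color $i$, and a matrix $Z_y$ for each state $y$. We impose

$$
\sum_y(Z_y+JQ_0)=2JQ_0,\qquad\sum_yy_i(Z_y+JQ_0)=2Z_i,\qquad\Pi_y(Z_y+JQ_0)=\mathbf O . \tag{3.2}
$$

For each variable, list the clauses containing it and *link* consecutive ones. The links of color $i$ form disjoint paths, so they split into two matchings. For each matching, define a permutation matrix $E$ that swaps the first $m_0/2$ complex coordinates of every matched pair $\mathcal E_j,\mathcal E_{j'}$. Then

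$$
\|EJ_\sigma-J_\sigma E\|_{\rm F}^2=8m_0\cdot\#\{\text{matched pairs with }\sigma_j\ne\sigma_{j'}\}. \tag{3.3}
$$

Pair each $Z\in\{Z_i,Z_y\}$ with every $E\in\mathcal T\cup\{I\}$. Pair each $Z_i$ also with its two matching matrices. For each pair $(Z,E)$, add an orthogonal unknown $Q'$ and the equation

$$
5Q'=3Q_0+4EZ. \tag{3.4}
$$

Equations (3.2) and (3.4) define $L$. It has a bounded number of blocks, each of bounded norm.

Right multiplication by $Q_0^T$ allows us to assume $Q_0=I$. The matrix $B=(3I+4EZ)/5$ then satisfies

$$
BB^T-I=\tfrac{12}{25}(EZ+Z^TE). \tag{3.5}
$$

A satisfying assignment $x$ now gives a point $Q(x)\in\mathcal Z$ as follows. Take each $Z$ of the form $J_\sigma$. At clause $j$, the sign of $Z_i$ is the $i$th entry of the induced state, and the sign of $Z_y$ is $+1$ exactly when $y$ is that state. Then (3.2) holds. By (3.3) and (3.5), the matrices $Q'$ defined by (3.4) are orthogonal.

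*Step 4: stability.* Let $Q\in\mathcal Q$ with $Q_0=I$, and put $\omega=\|LQ\|_{\rm F}$. By (3.4) and (3.5), $\|EZ+Z^TE\|_{\rm F}\lesssim\omega$ for every pair. The choice $E=I$ bounds $Z+Z^T$, and therefore $\|EZ-ZE\|_{\rm F}\lesssim\omega$ for every pair. Using (3.1), round each $Z$ to some $J_\sigma$ with error $O(\omega)$.

On $\mathcal E_j$, the residuals of (3.2) for the rounded matrices are integer multiples of $J$. They vanish precisely when exactly one $Z_y$ has sign $+1$, this $y$ is admissible, and each $Z_i$ has sign $y_i$. Hence this holds at all but $O(\omega^2/m_0)$ clauses. By (3.3), only $O(\omega^2/m_0)$ links join different signs.

Define an assignment $x$ by reading each variable at its first clause. Occurrences are bounded. So at all but $O(\omega^2/m_0)$ clauses, $x$ satisfies the clause and induces the rounded signs.

If $\varphi$ is unsatisfiable, Lemma 3.1 gives $\omega^2\gtrsim m_0M\ge m/4$, which is (i). Otherwise, it gives a satisfying assignment $x'$ that differs from $x$ in $O(\omega^2/m_0)$ variables. The signs induced by $x'$ differ from the rounded signs at $O(\omega^2/m_0)$ clauses. Each such clause contributes $O(m_0)$ to the squared distance. Together with (3.4), this yields $\|Q-Q(x')\|_{\rm F}\lesssim\omega$, which is (ii). The case $\omega=0$ gives (iii). ∎

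**• Second, we embed the equation $LQ=\mathbf O$ in a QMPO.** We pass to the orthogonal complement of $U$, write a trace norm as a logarithmic integral, and subtract a tangent plane. These three ideas are taken from Shu [9], who uses them when $n-\ell=1$. Here the complement has $m$ columns, while $G$ has only $r+1$ distinct singular values. This is what makes our constants independent of the dimension.

Let $\ell=(r+1)m$ and $n=(r+2)m$, and index the blocks by $0,\dots,r+1$. For a small rational $t>0$, set

$$
d_0=\sqrt{11/3},\qquad d_a=1+at,\quad\nu_a=t\quad(1\le a\le r),
$$

$$
(\nu_0,\nu_{r+1})=\sqrt{\frac{1-rt^2}{33}}\,\big(\sqrt8,\,5\big),\qquad u=\frac{5e_0-\sqrt8\,e_{r+1}}{\sqrt{33}}\in\mathbb R^{r+2}.
$$

Thus $\sum_a\nu_a^2=1$. We take $t$ so small that $d_r<d_0$, $\nu_0\ge t$ and $\nu_{r+1}\ge1/2$. For $0\le a\le r$, let

$$
w_a(s)=\frac{d_a^2}{d_a^2+s^2},\qquad\rho(s)=1-\sum_{a=0}^r\nu_a^2w_a(s),\qquad h_a=\frac2\pi\int_0^\infty\frac{w_a(s)}{\rho(s)}\,ds .
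$$

Put $D=\operatorname{diag}(d_0,\dots,d_r)\otimes I_m$ and $\widetilde L=L\,[\operatorname{diag}(\nu_0,\dots,\nu_r)^{-1}\otimes I_m,\ \mathbf O]$. The instance is

$$
G=-(D;\mathbf O),\qquad H=\operatorname{diag}(h_0,\dots,h_r,0)\otimes I_m-\tfrac15I-W, \tag{3.6}
$$

where $W=\tfrac95uu^T\otimes I_m+t^3\widetilde L^T\widetilde L$.

For $Q\in\mathcal Z$, define

$$
N(Q)=(\nu_0Q_0;\dots;\nu_rQ_r;\nu_{r+1}Q_0),\qquad P=I-N(Q)N(Q)^T,
$$

$$
S=(G^TPG)^{1/2},\qquad U(Q)=-PGS^{-1}.
$$

The first $r+1$ blocks of $N(Q)$ form a matrix of squared spectral norm $1-\nu_{r+1}^2$. As $D\succeq I$, it follows that $S\succeq\frac12I$. The columns of $U(Q)$ are an orthonormal basis of the range of $P$, and $-U(Q)^TG=S$.

**Theorem 3.5.** *For the instance (3.6) there is a number $f_0$ with the following properties, where the constants depend only on $t$.*

(i) *If $\varphi$ is unsatisfiable, then $f(U)-f_0\gtrsim\ell$ on $\mathbb O^{n\times\ell}$.*

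(ii) *If $\varphi$ is satisfiable, then the minimum is $f_0$, the set of minimizers is $\mathcal U=\{U(Q):Q\in\mathcal Z\}$, and*

$$
f(U)-f_0\gtrsim\operatorname{dist}(U,\mathcal U)^2\qquad(U\in\mathbb O^{n\times\ell}).
$$

*If $\varphi$ is uniquely satisfiable, $\mathcal U$ is a single point.*

*Proof.* Complete $U$ to an orthogonal matrix $[U,N]$, where $N=(N_0;\dots;N_{r+1})$. Put $\widetilde N=(N_0;\dots;N_r)$ and $Y_a=N_a^TN_a-\nu_a^2I$. Then $G^TUU^TG=D^2-D\widetilde N\widetilde N^TD$.

For $x,y\ge0$ we have $\int_0^\infty\log\frac{s^2+x^2}{s^2+y^2}\,ds=\pi(x-y)$. Together with $\det(I-AB)=\det(I-BA)$, this gives

$$
\|U^TG\|_{\rm tr}=\operatorname{tr}D+\frac1\pi\int_0^\infty\log\det\Big(I-\sum_{a=0}^rw_a(s)N_a^TN_a\Big)\,ds .
$$

For $s>0$, the matrix in the integrand equals $\rho I-\sum_aw_aY_a$ and has its spectrum in $(0,1]$. We apply to its eigenvalues the inequality

$$
\log x\le\log\rho+\frac{x-\rho}{\rho}-\frac{(x-\rho)^2}{2}\qquad(0<x,\rho\le1).
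$$

This yields

$$
2\|U^TG\|_{\rm tr}\le2\operatorname{tr}D+\frac{2m}\pi\int_0^\infty\log\rho\,ds-\sum_{a=0}^rh_a\operatorname{tr}Y_a-\beta\sum_{a=0}^r\|Y_a\|_{\rm F}^2 .
$$

Here $\beta$ is the least eigenvalue of the Gram matrix $\big(\frac1\pi\int_0^\infty w_aw_{a'}\,ds\big)$ of order $r+1$. It is positive because the $d_a$ are distinct, and it depends only on $t$.

On the other hand,

$$
\operatorname{tr}(U^THU)=\operatorname{tr}H+\frac m5-\sum_{a=0}^rh_a(\operatorname{tr}Y_a+m\nu_a^2)+\operatorname{tr}(N^TWN).
$$

Now use $\operatorname{tr}(U^TG)\ge-\|U^TG\|_{\rm tr}$. The terms $\operatorname{tr}Y_a$ cancel, and we get

$$
f(U)-f_0\ge\operatorname{tr}(N^TWN)+\beta\sum_{a=0}^r\|Y_a\|_{\rm F}^2, \tag{3.7}
$$

where

$$
f_0=\operatorname{tr}H-2\operatorname{tr}D+m\Big(\frac15-\sum_{a=0}^rh_a\nu_a^2-\frac2\pi\int_0^\infty\log\rho\,ds\Big).
$$

At $U=U(Q)$ with $Q\in\mathcal Z$, all the above inequalities are equalities and the right side of (3.7) vanishes. Hence $U(Q)$ is a global minimizer with value $f_0$.

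For arbitrary $U$, put $\omega=(f(U)-f_0)^{1/2}$ and let $Q_a$ be a polar factor of $N_a$. Since $Y_{r+1}=-\sum_{a\le r}Y_a$, (3.7) gives

$$
\|N_a-\nu_aQ_a\|_{\rm F}\le\|Y_a\|_{\rm F}/\nu_a\lesssim\omega\qquad(0\le a\le r+1).
$$

The two summands of $W$ then give $\|Q_0-Q_{r+1}\|_{\rm F}\lesssim\omega$ and $\|L(Q_0;\dots;Q_r)\|_{\rm F}\lesssim\omega$. Theorem 3.4(i) proves (i).

If $\varphi$ is satisfiable, Theorem 3.4(ii) provides $Q^*\in\mathcal Z$ with $\|N-N(Q^*)\|_{\rm F}\lesssim\omega$. Let $U_*=U(Q^*)$. Let $R$ be a polar factor of $U_*^TU$, and let $\sigma_i\le1$ be the singular values of $U_*^TU$. Then

$$
\|U-U_*R\|_{\rm F}^2=2\sum_i(1-\sigma_i)\le2\sum_i(1-\sigma_i^2)=2\|N(Q^*)^TU\|_{\rm F}^2\lesssim\omega^2. \tag{3.8}
$$

By (1.2) and $S\succeq\frac12I$,

$$
q(U_*R-U_*)=2\operatorname{tr}\big(S(I-R)\big)\ge\tfrac12\|I-R\|_{\rm F}^2 .
$$

The form $q$ has norm at most $2\|H\|_2+\|G\|_2\lesssim1$. Therefore

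$$
\omega^2=q(U-U_*)\ge\tfrac12\|I-R\|_{\rm F}^2-O\big(\omega\|I-R\|_{\rm F}+\omega^2\big).
$$

It follows that $\|I-R\|_{\rm F}\lesssim\omega$, and hence $\|U-U_*\|_{\rm F}\lesssim\omega$. Finally, $U(Q)$ depends only on the right orbit of $Q$, so Theorem 3.4(iii) gives the last assertion. ∎

**• Third, we show that the condition number approaches three.** The numerical constants in (3.6) were chosen for this purpose.

**Theorem 3.6.** *As $t\to0$, the spectrum of $H$ lies within $o(1)$ of $\{-1,1\}$. If $\varphi$ is satisfiable, the spectrum of $\Lambda_*$ at every global minimizer lies within $o(1)$ of $\{0,2\}$, and hence $\varkappa_*\le3+o(1)$. These estimates are uniform in $\varphi$.*

*Proof.* As $t\to0$, we have $\rho(s)\to(s^2+25/9)/(s^2+11/3)$. Dominated convergence gives

$$
h_0\to\frac2\pi\int_0^\infty\frac{11/3}{s^2+25/9}\,ds=\frac{11}5,
$$

$$
h_a\to\frac2\pi\int_0^\infty\frac{s^2+11/3}{(s^2+1)(s^2+25/9)}\,ds=\frac65\qquad(1\le a\le r).
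$$

Also $\|t^3\widetilde L^T\widetilde L\|_2=O(t)$ with an absolute constant. Thus $H\to H^\circ\otimes I_m$ in the spectral norm, uniformly in $\varphi$. Here $H^\circ e_a=e_a$ for $1\le a\le r$, and on $\operatorname{span}\{e_0,e_{r+1}\}$

$$
H^\circ=\frac1{11}\begin{pmatrix}7&6\sqrt2\\6\sqrt2&-7\end{pmatrix}.
$$

This block has eigenvalues $\pm1$. Likewise $G\to G^\circ\otimes I_m$, where $G^\circ=-[d_0e_0,e_1,\dots,e_r]$.

Let $U^\circ=[u,e_1,\dots,e_r]$. For every $Q\in\mathcal Z$, the projector $P$ is within $O(t)$ of $U^\circ U^{\circ T}\otimes I_m$ in the spectral norm. Moreover,

$$
-U^{\circ T}G^\circ=\operatorname{diag}(5/3,1,\dots,1)\succ\mathbf O.
$$

On matrices $\succeq\frac14I$, the inverse square root is Lipschitz in the spectral norm with a dimension-free constant. Hence $U(Q)\to U^\circ\otimes I_m$ uniformly.

Finally, $(H^\circ+2I)u=d_0e_0$, so

$$
H^\circ U^\circ+U^\circ\operatorname{diag}(2,0,\dots,0)=-G^\circ .
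$$

Thus $\Lambda_*=-U_*^T(HU_*+G)$ tends uniformly to $\operatorname{diag}(2,0,\dots,0)\otimes I_m$. The spectrum of $\mathcal H_*$ therefore lies within $o(1)$ of $\{-1,1,3\}$. ∎

**• Fourth, we pass to rational data and derive the lower bound.** Let $\mathcal C(\bar\varkappa)$ be the class of rational instances of (1.1) such that

* $\|H\|_2\le2$, and the singular values of $G$ lie in $[1,2]$;
* $\varkappa_*\le\bar\varkappa$ at every global minimizer;
* $\mathcal K_2$ is invariant under $H$ and contains the columns of every global minimizer.

An algorithm for a class is required to succeed only on the instances in that class.

**Theorem 3.7.** *For every $\bar\varkappa>3$ there is $c>0$ with the following property. Consider the task of computing a rational matrix $X$ such that $\|X-U_*\|_{\rm F}\le c\sqrt\ell$ for some global minimizer $U_*$.*

(i) *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm performs this task on $\mathcal C(\bar\varkappa)$.*

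(ii) *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm performs it with probability at least $2/3$ on the instances in $\mathcal C(\bar\varkappa)$ that have a unique minimizer with $\delta(U_*)\ge c$.*

*Proof.* By Theorem 3.6, we can fix $t$ so that $\|H\|_2\le3/2$ and, for satisfiable $\varphi$, $\|\mathcal H_*^{-1}\|_2\le2$ and $\varkappa_*\le(3+\bar\varkappa)/2$. All constants below depend only on $\bar\varkappa$. Let $c_1\in(0,1)$ be a constant for Theorem 3.5(i), and let $\zeta\le c_1/10$ be a sufficiently small positive constant.

Round $H$ symmetrically, and round $d_0$ in $G$, to obtain rational data with

$$
\|\widehat H-H\|_{\rm F}+\|\widehat G-G\|_{\rm F}\le\zeta/n .
$$

This takes polynomial time, since only a fixed set of square roots and integrals is needed, each to accuracy $n^{-O(1)}$. The new objective satisfies $|\widehat f-f|\le2\zeta$ on $\mathbb O^{n\times\ell}$.

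*The rounded instance is in the class.* Suppose that $\varphi$ is satisfiable. By Theorem 3.5(ii), each minimizer $\widehat U$ of $\widehat f$ is within $O(\sqrt\zeta)$ of some $U_*\in\mathcal U$. Its multiplier $\widehat\Lambda$ is then within $O(\sqrt\zeta)$ of $\Lambda_*$. For small $\zeta$, the condition number at $\widehat U$ is therefore at most $\bar\varkappa$.

The columns of $\widehat G$ span the first $r+1$ coordinate blocks. The $(r+1,0)$ block of $H$ is $\frac{6\sqrt2}{11}I_m$, and it remains invertible after rounding. Hence $\mathcal K_2=\mathbb R^n$. The norm conditions also hold, so the rounded instance belongs to $\mathcal C(\bar\varkappa)$.

*Quadratic growth survives rounding.* Suppose that $\varphi$ is uniquely satisfiable, so that $\delta(U_*)\gtrsim1$. The estimate in (3.8), applied to the complements, lets us complete $U_*$ and $\widehat U$ to orthogonal matrices at distance $O(\sqrt\zeta)$. Hence there is an orthogonal $\Omega$ with $\Omega U_*=\widehat U$ and $\|\Omega-I\|_2\lesssim\sqrt\zeta$. Applying (1.2) to both problems, we obtain for every $U\in\mathbb O^{n\times\ell}$

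$$
\begin{aligned}
\widehat f(\Omega U)-\widehat f(\widehat U)
&\ge q(U-U_*)-\big(\|\Omega^T\widehat H\Omega-H\|_2+\|\widehat\Lambda-\Lambda_*\|_2\big)\|U-U_*\|_{\rm F}^2\\
&\ge\big(\delta(U_*)-O(\sqrt\zeta)\big)\|\Omega U-\widehat U\|_{\rm F}^2 .
\end{aligned}
$$

For small $\zeta$, this gives $\delta(\widehat U)\ge c_2$ with a constant $c_2>0$. In particular, $\widehat U$ is unique.

*Deciding satisfiability.* Put $c=\min\{c_1/100,c_2\}$. If $U\in\mathbb O^{n\times\ell}$ and $\|X-U\|_{\rm F}\le2c\sqrt\ell$, then $\|\widehat H\|_2,\|\widehat G\|_2\le2$ imply

$$
|\widehat f(X)-\widehat f(U)|\le20c\ell\le c_1\ell/5 .
$$

If $\varphi$ is satisfiable, a correct output $X$ therefore satisfies

$$
\operatorname{dist}(X,\mathbb O^{n\times\ell})\le c\sqrt\ell\qquad\text{and}\qquad\widehat f(X)\le f_0+\tfrac25c_1\ell .
$$

If $\varphi$ is unsatisfiable, every matrix $X$ satisfies

$$
\operatorname{dist}(X,\mathbb O^{n\times\ell})>2c\sqrt\ell\qquad\text{or}\qquad\widehat f(X)\ge f_0+\tfrac35c_1\ell .
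$$

These alternatives can be distinguished in polynomial time, because the squared distance is $\sum_i(\sigma_i(X)-1)^2$ and $f_0$ is explicit.

Given $\psi$, construct the rounded instance and run the algorithm for its allotted time. Reject if it returns no matrix, and otherwise apply this test. An unsatisfiable formula is never accepted. In case (i) the procedure decides satisfiability. In case (ii) it meets the hypothesis of Lemma 3.3. ∎

**Remark 3.1.** The accuracy in Theorem 3.7 has the largest possible order, since $X=\mathbf O$ has error $\sqrt\ell$. In case (ii), it is also intractable to find a feasible $U$ with $f(U)-f(U_*)\le c^3\ell$. On these instances the constant in (1.3) is bounded and $U_2=U_*$. All of the difficulty thus lies in solving the second reduced problem, whereas the first is solved by one singular value decomposition.

**Remark 3.2.** The result persists when $n$ is polynomially larger than $\ell$. Replace the data by $\widehat H\oplus\mu I$ and $(\widehat G;\mathbf O)$, where the rational number $\mu$ is slightly larger than the largest eigenvalue of $\widehat H$. Up to a constant, the objective at $(V;V')$ is

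$$
\operatorname{tr}\big(V^T(\widehat H-\mu I)V\big)+2\operatorname{tr}(V^T\widehat G).
$$

This function is strictly concave on $\{\|V\|_2\le1\}$, which is the convex hull of the original feasible set. The squared distance from $(V;V')$ to $(\widehat U;\mathbf O)$ is affine in $V$. Hence the minimizers, the multipliers and $\delta$ are preserved, as is $\mathcal K_2$. The change in $\varkappa_*$ can be made arbitrarily small.

## 4. Concluding remarks

The value $\varkappa_*=3$ limits the convergence theory of [3] in two ways. Below it, the definiteness assumption in (1.4) is automatic, and any fixed bound $\bar\varkappa<3$ gives a polynomial-time algorithm. Above it, (1.4) has no analogue with constants depending only on the condition number. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, (1.3) cannot be turned into a polynomial running time, even when its constant is bounded and the Lanczos process ends after two steps.

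Some questions remain. At $\varkappa_*=3$ the minimizer can already be nonunique, as the proof of Theorem 2.2 shows, but we have not determined the complexity at this single value. Theorem 3.7 requires growing $\ell$ and says nothing about fixed $\ell$. Its constant $c$ is very small, and it would be interesting to find the least value of $\delta(U_*)/\|\mathcal H_*\|_2$ that guarantees tractability.

## References

[1] B. Bekka, P. de la Harpe and A. Valette, *Kazhdan's Property (T)*, Cambridge University Press, 2008.

[2] P. Chen, C.-K. Cheng and C. Holtz, Sequential subspace methods on Stiefel manifold optimization, arXiv:2404.13301.

[3] B. Feng and G. Wu, A block Lanczos method for large-scale quadratic minimization problems with orthogonality constraints, arXiv:2304.11886.

[4] Z. Friggstad, K. Khodamoradi and M. R. Salavatipour, Exact algorithms and lower bounds for stable instances of Euclidean $k$-means, SODA 2019; arXiv:1807.05443.

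[5] Z. Lai, L.-H. Lim and K. Ye, Stiefel optimization is NP-hard, preprint, 2025.

[6] F. Nie, R. Zhang and X. Li, A generalized power iteration method for solving quadratic problem on the Stiefel manifold, arXiv:1701.00381.

[7] O. Paradise, Smooth and strong PCPs, ITCS 2020; ECCC TR19-023.

[8] G. Pisier, Quantum expanders and geometry of operator spaces, *J. Eur. Math. Soc.*, 16 (2014).

[9] K. Shu, The unbalanced Procrustes problem is NP-hard, arXiv:2612.01913.

[10] T. Tang, Y. Khoo, Z. Lai and L.-H. Lim, Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time, arXiv:2611.37748.

[11] L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, *Theoret. Comput. Sci.*, 47 (1986).

[12] L.-H. Zhang, W. H. Yang, C. Shen and J. Ying, An eigenvalue-based method for the unbalanced Procrustes problem, *SIAM J. Matrix Anal. Appl.*, 41 (2020).

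[13] Z. Zhang, Y. Qiu and K. Du, Conditions for optimal solutions of unbalanced Procrustes problem on Stiefel manifold, *J. Comput. Math.*, 25 (2007).
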